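# Efficient Estimation of the Misclassification Rate of Regularized Linear Discriminant Analysis with Nonlinear Covariance Matrix Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized linear discriminant analysis (RLDA) is usually tuned and assessed by estimating its misclassification rate from the training data. In high dimension, the available theory concerns the consistency of such estimators. We determine how accurately the rate can be estimated, including the constant. We treat Gaussian classes and a family of precision matrix estimators that contains both ridge regularization and the nonlinear estimator of Mahadi et al. We give a closed-form error estimator with bias of order $1/n$, together with a closed-form standard error. The studentized estimation error is within $C/\sqrt n$ of a standard normal variable in total variation. We then prove that the estimator is locally asymptotically minimax: no other method is more accurate, even one that knows the means and the covariance matrix up to an arbitrarily small fixed relative error. The covariance matrix may have unbounded norm, and the dimension need not be proportional to the sample size.

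## I. Introduction

Linear discriminant analysis (LDA), introduced by Fisher [1], requires an estimate of the inverse covariance matrix. When the dimension $p$ is comparable to the sample size $n$, the sample covariance matrix $S$ must be regularized first [2]. The standard choice is $(S+\gamma I)^{-1}$. Nonlinear alternatives include the penalized likelihood estimators of [3] and the estimator $S(S+\gamma I)^{-2}$, on which Mahadi, Ballal, Moinuddin, Al-Naffouri and Al-Saggaf base their NL-RLDA classifier [4].

The first-order behavior of these classifiers is well understood. Limits of the error of ridge RLDA are given in [5], [6], and a nonasymptotic approximation is given in [7]. General shrinkage functions are treated in [8] for random means. In regression, [9] gives dimension-free deterministic equivalents for analytic filters. All these formulas involve the unknown parameters.

In practice the error has to be estimated. Consistent estimators for ridge RLDA were derived in [10], [11], and Theorem 2 of [4] states the corresponding result for NL-RLDA. These results give no rate, limit law or optimality property. Confidence intervals are available for unregularized LDA in fixed dimension [12] and for the expected error of a linear rule in high dimension [13]. For ridge regression, generalized cross-validation is accurate to order $n^{-1/2}$ [14], and the variance of cross-validation in the proportional regime is studied in [15]. Efficiency bounds have been obtained for sparse high-dimensional models [16]. We know of no sharp lower bound for estimating the error of a trained classifier when $p$ is comparable to $n$ and the covariance matrix is unknown, even for ridge RLDA.

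This paper makes the following contributions.

- We construct an error estimator and a standard error for a general family of filters, and prove a normal approximation of order $n^{-1/2}$ in total variation. A bound on the trace of the covariance matrix replaces the usual bounds on its norm and on $p/n$.
- We prove a matching local asymptotic minimax bound over all estimators. Consistency is thereby strengthened to asymptotic efficiency.
- We extend the accuracy guarantee to a data-driven regularization parameter.
- We correct the NL-RLDA error estimator printed in [4], which we show to be inconsistent in a simple example.

Several of our tools are borrowed. Contour integrals are standard in the construction of consistent spectral estimators [17]. The use of Stein's identity to find the variance of a risk estimate follows the spirit of [18], and the normal approximation rests on Chatterjee's inequality [19]. The lower bound combines the Hájek–Le Cam method [20] with the Hubbard–Stratonovich Gaussian integral. Mixtures over low-rank covariance perturbations were used for testing in [21]. Our new step is to use such mixtures to reproduce the leading term of the estimation error as a score.

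Section II fixes the model. Section III states the results, Section IV works out an example, and Section V concludes. The proofs are in the appendices.

### A. Notations

The Euclidean and operator norms are written $\|\cdot\|$, and the Frobenius norm $\|\cdot\|_F$. Transposes are never conjugated. The standard normal distribution function and density are $\Phi$ and $\varphi$. Convergence in law is written $\Rightarrow$.

For a random scalar, vector or matrix, $X=O(r_n)$ means that $(\mathbb E\|X\|^q)^{1/q}\le C_qr_n$ for every $q\ge1$. We write $X\simeq X'$ if $X-X'=O(n^{-1/2})$. Bounds involving $z$ are uniform on compact subsets of $\mathbb C\setminus[0,\infty)$. For a function of $z$, a subscript $j$ means evaluation at $z_j$.

## II. Background

### A. Linear Discriminant Analysis (LDA)

We observe $n_i$ independent vectors from $\mathcal N(\mu_i,\Sigma)$ in $\mathbb R^p$, for $i=0,1$, with $\Sigma\succ0$. The parameter is $\vartheta=(\mu_0,\mu_1,\Sigma)$. Put $n=n_0+n_1$ and $N=n-2$. Let $m_i$ be the sample means and $S$ the pooled sample covariance matrix with divisor $N$. Set
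$$\mu=\mu_0-\mu_1,\qquad d_i=(-1)^i(m_i-\mu_i),\qquad m=m_0-m_1=\mu+d_0+d_1 .$$

Given an estimate $H$ of $\Sigma^{-1}$, let $w=Hm$ and $D=w^T\Sigma w$. A new vector $x$ is assigned to class 0 when $(x-\frac{m_0+m_1}2)^Tw>\tau$. The threshold $\tau$ is deterministic, for example $\log(n_1/n_0)$. For given weights $\pi_i\ge0$ with $\pi_0+\pi_1=1$, the misclassification rate conditional on the training data is, when $w\neq0$,
$$\varepsilon=\varepsilon(\vartheta)=\sum_{i=0}^1\pi_i\Phi\left(\frac{d_i^Tw-\frac12m^Tw+(-1)^i\tau}{\sqrt D}\right).\tag{1}$$
This random variable is our target. Taking $\pi_i=1$ gives the error on class $i$.

### B. Regularized Linear Discriminant Analysis (RLDA)

Let $Q(z)=(S-zI)^{-1}$. A *filter* is a finite complex measure $\alpha$ with compact support in $\mathbb C\setminus[0,\infty)$ such that $\alpha(\bar A)=\overline{\alpha(A)}$. We write $\langle F\rangle=\int F\,d\alpha$, and $\langle\!\langle F\rangle\!\rangle$ for the double integral. We consider the real symmetric matrices
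$$H=\langle Q\rangle=h(S),\qquad h(x)=\int\frac{\alpha(dz)}{x-z}.\tag{2}$$

Ridge RLDA has $\langle F\rangle=F(-\gamma)$. For NL-RLDA, take $\alpha(dz)=z\,dz/(2\pi\mathrm i(z+\gamma)^2)$ on a small circle centered at $-\gamma$. For analytic $F$ this gives
$$\langle F\rangle=F(-\gamma)-\gamma F'(-\gamma),\qquad H=S(S+\gamma I)^{-2}.\tag{3}$$
By Cauchy's formula, (2) includes every real rational $h$ that vanishes at infinity and has no pole in $[0,\infty)$.

## III. The Proposed Error Estimator

### A. Definitions

The quantities in Table I depend only on the data.

**Table I. Frequently used statistics**

| Symbol | Definition |
|---|---|
| $\hat x(z)$ | $1-\frac1N\operatorname{tr}[SQ(z)]$ |
| $a(z)$, $\hat e(z)$ | $1/\hat x(z)$, $\;a(z)-1$ |
| $\hat\theta$, $k$ | $\langle\hat e\rangle$, $\;\langle aQ\rangle m$ |
| $\hat D$, $r(z)$ | $k^TSk$, $\;k^TSQ(z)m$ |
| $\hat\chi(z_1,z_2)$ | $a_1a_2(z_1\hat e_1-z_2\hat e_2)/(z_1-z_2)$, extended by continuity |

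The error estimator is
$$\hat\varepsilon=\sum_{i=0}^1\pi_i\Phi(\hat t_i),\qquad \hat t_i=\frac{\frac N{n_i}\hat\theta-\frac12m^Tw+(-1)^i\tau}{\sqrt{\hat D}}.\tag{4}$$
For the ridge filter it has the form found in [10], [11]. To define its standard error, put
$$u_i=\frac{\pi_i\varphi(\hat t_i)}{\sqrt{\hat D}}\ \ (i=0,1),\qquad u_2=\sum_{i=0}^1\frac{\pi_i\hat t_i\varphi(\hat t_i)}{2\hat D},\qquad \rho(z)=\sum_{i=0}^1\frac N{n_i}u_i-2u_2r(z),$$
and
$$\hat V=\hat D\sum_{i=0}^1\frac N{n_i}u_i^2+2\hat D^2u_2^2+\langle\!\langle\hat\chi\,\rho_1\rho_2\rangle\!\rangle.\tag{5}$$
The last term is nonnegative by Lemma 1(d). If $\hat D=0$, set $\hat\varepsilon=1/2$ and $\hat V=1$.

### B. Asymptotic Performance

Fix a filter and a constant $\kappa\ge1$.

- **Assumption 1** (covariance scaling): $\operatorname{tr}\Sigma\le\kappa n$.
- **Assumption 2** (class scaling): $n_0,n_1\ge n/\kappa$ and $|\tau|\le\kappa$.
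- **Assumption 3** (mean scaling): $\mu^T(\Sigma+I)^{-1}\mu\le\kappa$.
- **Assumption 4** (nondegeneracy): $\mathbb ED\ge1/\kappa$.

*Remark 1.* The growth conditions of [4] imply Assumptions 1–3. The latter also allow eigenvalues of order $n$, as in the equicorrelated model simulated in [4].

Assumption 4 is a quantitative replacement for the condition $Sm\ne0$ of [4], and lets us divide by $D$. Given Assumptions 1–3, it holds for large $n$, after enlarging $\kappa$, whenever $h>0$ on $(0,\infty)$, $\Sigma\succeq cI$ and $p\ge cn$. Indeed, $\mathbb ED\ge c^2\,\mathbb E\operatorname{tr}H^2/n_0$. By (F3) in Appendix A, with high probability $S$ has at least $c'n$ eigenvalues above some $c'>0$. At most $\operatorname{tr}S/C$ of them exceed a large constant $C$.

Define the normalized mean square error
$$V(\vartheta)=N\,\mathbb E_\vartheta\big(\hat\varepsilon-\varepsilon(\vartheta)\big)^2 .$$

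**Theorem 1.** *There are positive constants $c,C,n_*$, depending only on $\kappa$ and the filter, such that under Assumptions 1–4 and for $n\ge n_*$,*
$$\hat\varepsilon-\varepsilon=O(n^{-1/2}),\qquad|\mathbb E(\hat\varepsilon-\varepsilon)|\le C/n,\qquad c\le V(\vartheta)\le C.$$
*Moreover, $\min\{1,|\hat V-V(\vartheta)|\}=O(n^{-1/2})$, and*
$$d_{\rm TV}\left(\sqrt{N/\hat V}\,(\hat\varepsilon-\varepsilon),\ \mathcal N(0,1)\right)\le\frac C{\sqrt n}.\tag{6}$$

*Proof:* See Appendix B.

By the Borel–Cantelli lemma, $\hat\varepsilon-\varepsilon\to0$ almost surely. By (6), the interval $\hat\varepsilon\pm t(\hat V/N)^{1/2}$ covers $\varepsilon$ with probability within $C/\sqrt n$ of $2\Phi(t)-1$.

### C. Efficiency of the Estimator

For $0<\delta<1$, let $\mathcal U_\delta(\vartheta)$ be the set of $\vartheta'=(\mu_0',\mu_1',\Sigma')$ such that
$$(1-\delta)\Sigma\preceq\Sigma'\preceq(1+\delta)\Sigma,\qquad\|\Sigma^{-1/2}(\mu_i'-\mu_i)\|\le\delta\quad(i=0,1).$$
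The next theorem is our main result.

**Theorem 2.** *Let $\vartheta_n$ satisfy Assumptions 1–4 with a fixed $\kappa$, and put $V_n=V(\vartheta_n)$.*

*(a) There are $\delta_*,C>0$ such that, for $\delta\le\delta_*$ and large $n$,*
$$\sup_{\vartheta'\in\mathcal U_\delta(\vartheta_n)}|V(\vartheta')-V_n|\le C(\delta+n^{-1/2}).$$

*(b) Let $\ell\ge0$ be even and nondecreasing on $[0,\infty)$. For every $\delta\in(0,1)$ and every sequence of estimators $\tilde\varepsilon_n$, which may depend on $\vartheta_n$ and $\delta$,*
$$\liminf_{n\to\infty}\ \sup_{\vartheta'\in\mathcal U_\delta(\vartheta_n)}\mathbb E_{\vartheta'}\,\ell\left(\sqrt{N/V_n}\,\big(\tilde\varepsilon_n-\varepsilon(\vartheta')\big)\right)\ge\int\ell(x)\varphi(x)\,dx.\tag{7}$$

*Proof:* See Appendix C.

Take $\ell(x)=x^2$ and let $n\to\infty$, then $\delta\to0$. The local minimax mean square error is $(1+o(1))V_n/N$, and $\hat\varepsilon$ attains it without knowing $\vartheta_n$. The bound applies in particular to cross-validation, the bootstrap and Bayesian error estimators. Indicator losses show that the interval from Theorem 1 cannot be shortened by a fixed factor, whatever its center, without losing coverage somewhere in the neighborhood.

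### D. Setting the Regularization Parameter Value

**Corollary 1.** *Consider NL-RLDA, and let Assumptions 1–4 hold for all $\gamma$ in a fixed compact interval $\mathcal I\subset(0,\infty)$. Then*
$$\sup_{\gamma\in\mathcal I}|\hat\varepsilon_\gamma-\varepsilon_\gamma|=O(n^{-1/2}).$$
*Hence a minimizer of $\hat\varepsilon_\gamma$ has error within $O(n^{-1/2})$ of $\inf_{\mathcal I}\varepsilon_\gamma$.*

*If a data-driven $\hat\gamma\in\mathcal I$ satisfies $\hat\gamma-\gamma_n\to0$ in probability for deterministic $\gamma_n\in\mathcal I$, then the statistic in (6), evaluated at $\hat\gamma$, converges in law to $\mathcal N(0,1)$.*

*Proof:* See Appendix B.

### E. Summary and Computational Complexity

For NL-RLDA the procedure has three steps.

1. Compute $m$, the nonzero eigenvalues of $S$, and the corresponding coordinates of $m$.
2. Evaluate (4) for each candidate $\gamma$, using (3), and choose a minimizer.
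3. Report $\hat\varepsilon$ and the standard error $(\hat V/N)^{1/2}$.

The first step takes of order $np\min(n,p)$ operations. Each candidate then takes of order $\min(n,p)$.

## IV. Performance Evaluation

We evaluate the NL-RLDA formulas in a case where the limits can be computed by hand. Put $z=-\gamma$ and $M_j=m^TSQ^jm$. By (3),
$$\hat D=(a+z\hat e')^2M_2+2za(a+z\hat e')M_3+z^2a^2M_4 .$$
Theorem 2 in the arXiv version of [4], with $\hat e$ as defined in its proof, uses instead
$$D_c=(a^2+2za\hat e')M_2+2za^2M_3+z^2a^4M_4 .$$
The difference comes from the relation asserted there between $m^TQ^2\Sigma Q^2m$ and $a^4M_4$. The factor $N$ multiplying $\hat\theta$ in (4) is also absent there, and we restore it for this comparison.

Let $\Sigma=I$, $p=N$, $\gamma=1/2$, $n_0=n_1$, $\pi_0=\pi_1$, $\tau=0$ and $\|\mu\|^2=9$. Then $\|m\|^2\to13$. The Marchenko–Pastur Stieltjes transform $e$ solves $-ze(1+e)=1$. Differentiating this equation, and using the rotational invariance of $S$, gives
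$$a\to2,\qquad\hat e'\to\tfrac43,\qquad\frac{(M_2,M_3,M_4)}{\|m\|^2}\to\left(\tfrac13,\tfrac8{27},\tfrac{80}{243}\right).$$
Here $D=M_3-M_4/2$. Both $D/\|m\|^2$ and $\hat D/\|m\|^2$ therefore tend to $32/243$, whereas $D_c/\|m\|^2\to140/243$. The true error and $\hat\varepsilon$ tend to about $0.126$. The estimator based on $D_c$ tends to about $0.292$, so it is inconsistent.

In the same example, $r/\hat D\to9/8$ and $r'/\hat D\to1/2$ at $z=-\gamma$. The three terms of (5) tend to about $0.043$, $0.028$ and $0.029$, so the optimal mean square error is about $0.100/n$. Counting errors on an additional independent test set of size $n$ gives about $0.110/n$.

## V. Conclusion

We have identified the exact local asymptotic accuracy with which the misclassification rate of RLDA can be estimated, and given a closed-form estimator that attains it. The results cover linear and nonlinear filters and yield confidence intervals. They rely on Gaussian classes, a nondegenerate score and a filter that is analytic near $[0,\infty)$. Non-Gaussian data and regularization that vanishes with $n$ are not covered.

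## Appendix A: Mathematical Tools

We use three standard facts. In the first two, $F$ is a smooth real function of a standard Gaussian vector.

- **(F1)** [22] For $q\ge1$, $\mathbb E|F-\mathbb EF|^q\le C_q\mathbb E\|\nabla F\|^q$. If $F$ is $K$-Lipschitz, then $\mathbb Ee^{F-\mathbb EF}\le e^{CK^2}$.
- **(F2)** [19, Theorem 2.2] If $F$ has a finite fourth moment and variance $\sigma^2>0$, then
$$d_{\rm TV}\big(F,\mathcal N(\mathbb EF,\sigma^2)\big)\le2\sqrt5\,\sigma^{-2}(\mathbb E\|\nabla F\|^4)^{1/4}(\mathbb E\|\nabla^2F\|^4)^{1/4}.$$
- **(F3)** [23], [24] If $Z$ is an $l\times N$ standard Gaussian matrix, then $\mathbb E\|AZ\|\le\|A\|_F+\sqrt N\|A\|$. If $l\le N/4$, its smallest singular value is at least $\sqrt N/4$ with probability at least $1-e^{-N/32}$.

An orthogonal transformation of the standardized sample gives
$$S=YY^T,\qquad Y=\Sigma^{1/2}Z/\sqrt N,\qquad d_i=\Sigma^{1/2}g_i/\sqrt{n_i},$$
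where $Z$ is $p\times N$ and $g=(Z,g_0,g_1)$ is standard Gaussian.

Call a smooth scalar, vector or matrix function $F$ of $g$ *regular* if $\|\nabla^jF\|=O(n^{-j/2})$ for $j=0,1,2$. The norm is the supremum of the operator norms of the derivatives in unit directions. By Hölder's and Minkowski's inequalities, regularity is preserved by sums, products and integration against $\alpha$. It is preserved by inversion when $F^{-1}=O(1)$.

By (F1), a regular scalar satisfies $F\simeq\mathbb EF$. If moreover $\nabla F=O(1/n)$, then $F=\mathbb EF+O(1/n)$. By Cauchy's formula, an $O(\cdot)$ bound on a random analytic function of $z$ also holds for its divided differences.

Put $L=(\Sigma+I)^{-1/2}$. Only Assumptions 1–3 are used in this appendix.

**Lemma 1.**

*(a) $LY$, $Ld_i$, $L\mu$ and $L^{-1}Q(z)L^{-1}$ are regular.*

*(b) Every scalar $x^TQ_1K_1Q_2\cdots K_{l-1}Q_l\,x'$ is regular, where $x,x'\in\{\mu,d_0,d_1,m\}$ and $K_j\in\{I,\Sigma,S\}$.*

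*(c) If some $K_j$ is $\Sigma$ or $S$, then $\frac1N\operatorname{tr}[K_1Q_1\cdots K_lQ_l]$ is regular and has gradient $O(1/n)$. The same holds for $a$ and $\hat\chi$.*

*(d) If $\rho$ is continuous and $\rho(\bar z)=\overline{\rho(z)}$, then $\langle\!\langle\hat\chi\rho_1\rho_2\rangle\!\rangle\ge0$.*

*Proof.* (a) The first three claims follow from (F1), (F3) and the assumptions. We have $L^{-1}QL^{-1}=(LSL-zL^2)^{-1}$, and $|(x+1)/(x-z)|\le C$ for $x\ge0$. It therefore suffices to prove
$$\sup_{x\ne0}\frac{x^T\Sigma x}{x^T(S+I)x}=O(1).\tag{8}$$
Let $\Pi$ project onto the eigenvectors of $\Sigma$ with eigenvalue above $8\kappa$. Its rank is at most $n/8\le N/4$. By (F1) and (F3), $(I-\Pi)Y=O(1)$. Outside an event of probability at most $e^{-N/32}$, we have $\|\Sigma^{1/2}\Pi x\|\le4\|Y^T\Pi x\|$ for all $x$. Consequently
$$\|\Sigma^{1/2}x\|\le4\|Y^Tx\|+\big(4\|(I-\Pi)Y\|+\sqrt{8\kappa}\big)\|x\|.$$
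On the exceptional event, the ratio in (8) is at most $\kappa n$. This proves (8).

(b) Insert $LL^{-1}$ between neighboring factors and apply (a).

(c) Insert the same factors. One of the matrices $LK_jL$ is a product of two factors, each with operator norm $O(1)$ and Frobenius norm $O(\sqrt n)$. A derivative of $LY$ in a unit direction has Frobenius norm at most $N^{-1/2}$. In each trace, bound two factors in Frobenius norm and the others in operator norm. The trace and its first two derivatives are then $O(n)$, $O(1)$ and $O(1/n)$.

Let $\lambda_1,\dots,\lambda_N$ be the eigenvalues of $Y^TY$. Then $\hat x=-\frac zN\sum_j(\lambda_j-z)^{-1}$. The summands lie in a sector whose angle is bounded away from $\pi$, so
$$|\hat x|\ge\frac cN\sum_j\frac1{1+\lambda_j}\ge\frac c{1+\operatorname{tr}S/N}.$$
Thus $a=O(1)$, which gives the claim for $a$. The claim for $\hat\chi$ follows from
$$\hat\chi=a_1a_2\Big(\hat e_1+z_2\frac{a_1-a_2}{z_1-z_2}\Big),\qquad\frac{a_1-a_2}{z_1-z_2}=\frac{a_1a_2}N\operatorname{tr}[SQ_1Q_2].\tag{9}$$

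(d) The zeros $\eta_j$ of $\frac1N\sum_l(\lambda_l-z)^{-1}$ are positive, and the derivative is positive at each of them. The negative reciprocal of this function is $za(z)$. Partial fractions give $z\hat e=\text{const}+\sum_jc_j/(\eta_j-z)$ with $c_j>0$. Hence $\langle\!\langle\hat\chi\rho_1\rho_2\rangle\!\rangle=\sum_jc_j\langle a\rho/(\eta_j-z)\rangle^2$, and each bracket is real. ∎

Let $P$ be a product of resolvents and of factors that do not depend on $Z$. For each occurrence of a resolvent $Q$ in it, write $P=P_-QP_+$. Summing over these occurrences, define
$$\mathcal S(P)=\operatorname{tr}[P(S-\Sigma)]+\frac1N\sum\Big(\operatorname{tr}[\Sigma P_-Q]\operatorname{tr}[QP_+S]+\operatorname{tr}[\Sigma P_-QSP_+^TQ]\Big).\tag{10}$$
Extend $\mathcal S$ linearly to integrals of such products.

**Lemma 2.** *Let $F$ be a smooth function of $(S,d_0,d_1)$ that grows at most polynomially, together with its derivatives. Then $N\,\mathbb E[F\mathcal S(P)]=\mathbb E\dot F$, where the dot denotes differentiation in the direction $\dot S=\Sigma PS+SP^T\Sigma$. In particular, $\mathbb E\,\mathcal S(P)=0$.*

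*Proof.* Write $S=\frac1N\sum_jy_jy_j^T$ with independent $y_j\sim\mathcal N(0,\Sigma)$. Gaussian integration by parts gives
$$\mathbb E\Big[F\Big(y_j^TPy_j-\operatorname{tr}\Big[\Sigma\,\frac{\partial(Py_j)}{\partial y_j}\Big]\Big)\Big]=\mathbb E\big[(\Sigma Py_j)^T\nabla_{y_j}F\big].$$
The derivative of $Q$ with respect to $y_j$ in direction $v$ is $-Q(vy_j^T+y_jv^T)Q/N$. The trace above therefore equals
$$\operatorname{tr}[\Sigma P]-\frac1N\sum\Big(\operatorname{tr}[\Sigma P_-Q]\,y_j^TQP_+y_j+y_j^TP_+^TQ\Sigma P_-Qy_j\Big).$$
Now sum over $j$. ∎

For the next lemma, put
$$f=Qm,\qquad e=\tfrac1N\operatorname{tr}[\Sigma Q],\qquad\chi=\tfrac1N\operatorname{tr}[\Sigma Q_1\Sigma Q_2],$$
$$B=\hat D-D,\qquad\bar k=\langle(\mathbb Ea)f\rangle,\qquad\psi(z)=\langle\hat\chi(z,\cdot)\,r\rangle.$$
Note that $\langle ar\rangle=\hat D$.

**Lemma 3.** *We have $e=\hat e+O(1/n)$ and $\chi=\hat\chi+O(1/n)$. Moreover,*
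$$B=\mathcal S(w\bar k^T)+O(1/n)=O(n^{-1/2}),\tag{11}$$
$$w^T\Sigma f\simeq ar,\tag{12}$$
$$w^T\Sigma Q\Sigma w-a\,w^T\Sigma QSk\simeq\psi,\tag{13}$$
$$a\,w^T\Sigma QSk-a^2k^TSQSk\simeq\psi-a\hat e\hat D.\tag{14}$$

*Proof.* We use (10) for three choices of $P$. In each case Lemma 1 shows that the last trace in (10), divided by $N$, is $O(1/n)$. It also shows that $\mathcal S(P)$ is regular. Being centered, $\mathcal S(P)$ is then $O(n^{-1/2})$.

First, $\mathcal S(Q/N)=1-\hat x(1+e)+O(1/n)$. Thus $1-\hat x(1+e)$ has mean and gradient $O(1/n)$, and is itself $O(1/n)$. Multiplying by $a$ gives $e=\hat e+O(1/n)$.

Second, the choice $P=Q_1mm^TQ_2$ gives
$$\mathcal S(f_1f_2^T)=(1+e_1)f_1^TSf_2-\hat x_2f_1^T\Sigma f_2+O(1/n).$$
Multiplying by $a_2=\mathbb Ea_2+O(1/n)$, we get
$$a_1a_2f_1^TSf_2-f_1^T\Sigma f_2=(\mathbb Ea_2)\,\mathcal S(f_1f_2^T)+O(1/n).\tag{15}$$
Integration in both variables proves (11). Integration in $z_2$ alone proves (12).

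Equation (15) also holds with $m$ replaced by $(n_0/N)^{1/2}d_0\sim\mathcal N(0,\Sigma/N)$. Taking expectations shows that $a_1a_2\frac1N\operatorname{tr}[\Sigma Q_1SQ_2]-\chi$ has mean $O(1/n)$. Its gradient is also $O(1/n)$. Since
$$Q_1SQ_2=\frac{z_1Q_1-z_2Q_2}{z_1-z_2},\tag{16}$$
the bound on $e-\hat e$ and its divided differences gives $\chi=\hat\chi+O(1/n)$.

Third, the choice $P=Q_1\Sigma f_3f_2^T$ gives
$$a_1f_2^TSQ_1\Sigma f_3-\hat x_2f_2^T\Sigma Q_1\Sigma f_3+\hat\chi(z_1,z_3)f_2^TSf_3\simeq0.$$
Multiply by $a_2$ and integrate in $z_2,z_3$ to obtain (13).

Finally, by (16), (12) and (9),
$$\begin{aligned}a_1(\Sigma w-a_1Sk)^TQ_1Sk&\simeq\int a_1a_2z_2r_2\frac{a_1-a_2}{z_1-z_2}\,\alpha(dz_2)\\&=\int(\hat\chi-a_1a_2\hat e_1)\,r_2\,\alpha(dz_2).\end{aligned}$$
This is (14). ∎

## Appendix B: Proofs of Theorem 1 and Corollary 1

**Step 1: Covariances.** Put $A_i=d_i^Tw-\operatorname{tr}[\Sigma H]/n_i$. This variable is regular and centered. Integration by parts in $d_i$ gives
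$$\mathbb E[A_iF]=n_i^{-1}\mathbb E[w^T\Sigma\nabla_{d_i}F].$$
We have $\nabla_{d_i}A_j=\mathbf 1_{i=j}w+Hd_j$ and $\mathbb E[w^T\Sigma Hd_j]=\frac N{n_j}\mathbb E\langle\!\langle\chi\rangle\!\rangle$. Hence
$$N\,\mathbb E[A_iA_j]\simeq\mathbf 1_{i=j}\frac N{n_i}\mathbb E\hat D+\frac{N^2}{n_in_j}\mathbb E\langle\!\langle\hat\chi\rangle\!\rangle.\tag{17}$$
Also $\nabla_{d_i}B=2\langle aQSk-Q\Sigma w\rangle$, so (13) gives
$$N\,\mathbb E[A_iB]\simeq-\frac{2N}{n_i}\mathbb E\langle\psi\rangle.\tag{18}$$

By (11) and Lemma 2, $\mathbb EB=O(1/n)$ and $N\,\mathbb EB^2\simeq\mathbb E\dot B$, where
$$\dot S=\Sigma w\bar k^TS+S\bar kw^T\Sigma.$$
The corresponding direction in $Z$ has squared Frobenius norm $ND\,\bar k^TS\bar k=O(n)$. Thus $\dot a=O(n^{-1/2})$ by Lemma 1(c). Replacing $\bar k$ by $k$ in the scalars below costs $O(1/n)$. Using $\dot f=-Q\dot Sf$ and (12), we obtain
$$\begin{aligned}\dot B&\simeq k^T\dot Sk+2\langle(aSk-\Sigma w)^T\dot f\rangle\\&\simeq2\hat D\langle a^2r\rangle+2\big\langle r\,(w^T\Sigma Q\Sigma w-a^2k^TSQSk)\big\rangle.\end{aligned}$$
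By (13) and (14), the expression in parentheses is $2\psi-a\hat e\hat D+O(n^{-1/2})$. Since $a^2-a\hat e=a$ and $\langle ar\rangle=\hat D$, it follows that
$$N\,\mathbb EB^2\simeq2(\mathbb E\hat D)^2+4\,\mathbb E\langle r\psi\rangle.\tag{19}$$

**Step 2: Linearization.** The real vector
$$\omega=\big(m^Tw,\ d_0^Tw,\ d_1^Tw,\ \hat\theta,\ D,\ \hat D,\ \langle\!\langle\hat\chi\rangle\!\rangle,\ \langle\psi\rangle,\ \langle r\psi\rangle\big)$$
is regular. By Assumption 4 and (11), $\mathbb ED$ and $\mathbb E\hat D$ are at least $1/(2\kappa)$ for large $n$. On a ball of fixed radius about $\mathbb E\omega$, the quantities $\varepsilon$, $\hat\varepsilon$, $u_i$ and $\hat V$ are therefore smooth functions of $\omega$ with bounded derivatives. The probability that $\omega$ leaves any such ball is at most $C_qn^{-q}$ for every $q$.

Let $\bar u_i$ and $\bar V$ be the values of $u_i$ and $\hat V$ at $\mathbb E\omega$. The last term of $\bar V$ is nonnegative, by Lemma 1(d) applied with the deterministic weights $\bar u_i$. Its first term is bounded below. Hence $c\le\bar V\le C$.

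Lemma 3 gives $\frac N{n_i}\hat\theta-d_i^Tw=-A_i+O(1/n)$. Comparing (1) and (4) by Taylor's formula,
$$\hat\varepsilon-\varepsilon=-(\bar u_0A_0+\bar u_1A_1+\bar u_2B)+O(1/n).\tag{20}$$
This proves the bounds on the error and its bias. Substituting (17)–(19) into the second moment of (20) gives
$$V(\vartheta)=\bar V+O(n^{-1/2}).\tag{21}$$
On the ball, $|\hat V-\bar V|\le C\|\omega-\mathbb E\omega\|$. This proves the assertions about $V(\vartheta)$ and $\hat V$.

**Step 3: Normal approximation.** On a smaller ball, $(\hat\varepsilon-\varepsilon)/\hat V^{1/2}$ is a smooth function of $\omega$. Multiply it by a smooth cutoff that equals one on the concentric ball of half the radius. The resulting function $G$ has uniformly bounded derivatives.

The variable $F=\sqrt N\,G(\omega)$ equals the statistic in (6) outside an event of probability at most $C/n$. By (20) and (21), it has mean $O(n^{-1/2})$ and variance $1+O(n^{-1/2})$. By regularity, $\nabla F=O(1)$ and $\nabla^2F=O(n^{-1/2})$. Now (6) follows from (F2), because $\mathcal N(\mathbb EF,\operatorname{Var}F)$ is within $C/\sqrt n$ of $\mathcal N(0,1)$ in total variation. ∎

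**Proof of Corollary 1.** Represent all the filters (3) on one circle in the left half-plane that encloses $-\mathcal I$. Their densities are bounded and Lipschitz in $\gamma$. The variables $\omega-\mathbb E\omega$, $A_i$ and $B$ are multiple integrals, against these densities, of integrands that are $O(n^{-1/2})$ and do not involve $\gamma$. Their suprema and Lipschitz constants on $\mathcal I$ are therefore $O(n^{-1/2})$. Likewise, $\sup_\gamma|\langle e-\hat e\rangle|=O(1/n)$, and $\mathbb E\omega$ has a bounded Lipschitz constant.

It follows that the remainder in (20) has supremum $O(1/n)$, which proves the first claim. It also follows that the studentized statistics at $\hat\gamma$ and $\gamma_n$ differ by a term that tends to zero in probability. Theorem 1, whose constants are uniform over these filters, gives the second claim. ∎

## Appendix C: Proof of Theorem 2

### Part (a)

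Let $\delta\le1/2$ and $\vartheta'\in\mathcal U_\delta(\vartheta_n)$. Then $\vartheta'$ satisfies Assumptions 1–3 with a larger constant. Write $\Sigma'=\Sigma^{1/2}K^2\Sigma^{1/2}$ with $K\succ0$ and $\|K-I\|\le\delta$. Generate the data under $\vartheta'$ from the same $g$, using $\Sigma^{1/2}K$ in place of $\Sigma^{1/2}$.

With $L$ held fixed, this changes $LY$, $Ld_i$, $L\mu$ and $L\Sigma L$ by $O(\delta)$. Since $\Sigma'+I$ and $\Sigma+I$ are comparable, $L^{-1}QL^{-1}=O(1)$ under both parameters. By the resolvent identity, it too changes by $O(\delta)$. So do the scalars in Lemma 1(b), and the $N\times N$ matrices $Y^TQY$ and $Y^TQ_1Q_2Y$, whose normalized traces determine $a$ and $\hat\chi$.

Thus $\mathbb E\omega$ changes by at most $C\delta$. For small $\delta$, Assumption 4 holds throughout the neighborhood with a larger constant, and Theorem 1 applies uniformly there. Part (a) now follows from (21) and the smoothness of $\bar V$ as a function of $\mathbb E\omega$.

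### Part (b)

We may assume that $\delta\le\delta_*$. By monotone approximation, we may assume that $\ell$ is bounded and Lipschitz. Pass to a subsequence along which the supremum in (7) converges to its lower limit. We may then take further subsequences freely.

Unless another law is named, expectations and $O(\cdot)$ bounds refer to the law $\mathbb P$ of the training data $X$ under $\vartheta_n=(\mu_0,\mu_1,\Sigma)$. Constants may depend on the auxiliary choices below, but not on $n$. Put
$$\Delta_n=\sqrt{N/V_n}\,\big(\hat\varepsilon-\varepsilon(\vartheta_n)\big),\qquad F^\circ=\sqrt N(F-\mathbb EF).$$

Let $Y_+$ be the $p\times n$ matrix with columns $(x_l-\mu_{i(l)})/\sqrt N$, where $i(l)$ is the class of the observation $x_l$. With $U=[\mu,d_0,d_1]$ and $J=\operatorname{diag}(0,n_0,n_1)/N$, define
$$T=Y_+Y_+^T=S+UJU^T.$$
These functions of $X$ are always formed with the central parameter $\vartheta_n$.

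Let $\lambda_*=8\kappa/\delta$ and $E=\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$. For $\lambda,\lambda'\in[\lambda_*,2\lambda_*]$, $\eta\in(0,1]$ and $b\in\mathbb R^6$, all independent of $n$, put
$$\Lambda=\operatorname{diag}(\lambda,\lambda')\otimes I+\eta E\otimes\Sigma,\qquad R=(I_2\otimes T+\Lambda)^{-1},\qquad\xi=(I_2\otimes U)b.$$
We call $\zeta=(\xi^TR\xi)^\circ$ a *score*.

**Step 1: Scores approximate the estimation error.** Consider finite linear combinations of scores with bounded deterministic coefficient sequences. Let $\mathcal H$ be their closure under the seminorm $\limsup_n\|\cdot\|_{L^2}$. A matrix belongs to $\mathcal H$ if its entries do. We show that $\Delta_n\in\mathcal H$ along a subsequence.

Let $M_T=(I_2\otimes U)^TR(I_2\otimes U)$. Define $R_S$ and $M_S$ in the same way with $S$ in place of $T$. We have
$$0\preceq R\preceq R_S\preceq R_0:=\operatorname{diag}\big(Q(-\lambda),Q(-\lambda')\big).$$
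The proof of Lemma 1 therefore applies to products containing these matrices, uniformly in $\eta$. By polarization, $M_T^\circ\in\mathcal H$.

Put $\mathbf J=I_2\otimes J$. The resolvent identity gives $M_S-M_T=M_S\mathbf JM_T=M_T\mathbf JM_S$, and hence $(I-\mathbf JM_T)(I+\mathbf JM_S)=I$. Linearizing about the expectations yields
$$M_S^\circ\simeq\big(I+(\mathbb EM_S)\mathbf J\big)\,M_T^\circ\,\big(I+\mathbf J\,\mathbb EM_S\big).$$
Thus $M_S^\circ\in\mathcal H$. Next,
$$R_S=R_0-\eta R_0(E\otimes\Sigma)R_0+\eta^2R_0(E\otimes\Sigma)R_S(E\otimes\Sigma)R_0 .$$
The first diagonal block of $M_S^\circ$, and its upper off-diagonal block divided by $-\eta$, are therefore within $O(\eta)$ of
$$\big(U^TQ(-\lambda)U\big)^\circ\quad\text{and}\quad\big(U^TQ(-\lambda)\Sigma Q(-\lambda')U\big)^\circ ,$$
respectively. Letting $\eta\to0$ puts both in $\mathcal H$. Together with (16), this shows that
$$(d_i^Tf_1)^\circ,\qquad(f_1^T\Sigma f_2)^\circ,\qquad(f_1^TSf_2)^\circ\tag{22}$$
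belong to $\mathcal H$ for distinct $z_1,z_2\in[-2\lambda_*,-\lambda_*]$.

Choose a bounded connected open set $\Omega$ that contains this interval and the support of $\alpha$, and whose closure avoids $[0,\infty)$. Let $\mathcal B$ be the Hilbert space of square-integrable analytic functions on $\Omega^2$. By the identity theorem, only the zero function in $\mathcal B$ vanishes at all the pairs just considered. Evaluations at those pairs therefore span a dense subspace of the dual of $\mathcal B$.

The random functions (22) have $\mathcal B$-norm $O(1)$. Hence every fixed bounded linear functional of any of them belongs to $\mathcal H$.

By Montel's theorem, we may assume that $\mathbb Ea$ converges uniformly on the support of $\alpha$. Since
$$A_i^\circ\simeq\langle(d_i^Tf)^\circ\rangle,\qquad D^\circ=\langle\!\langle(f_1^T\Sigma f_2)^\circ\rangle\!\rangle,\qquad\hat D^\circ\simeq\langle\!\langle\mathbb Ea_1\,\mathbb Ea_2\,(f_1^TSf_2)^\circ\rangle\!\rangle,$$
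equation (20) gives $\Delta_n\in\mathcal H$.

Fix $\varrho\in(0,1)$. Taking real parts and a further subsequence, we obtain scores $\zeta_1,\dots,\zeta_K$ and real constants $c_1,\dots,c_K$ such that
$$\limsup_n\Big\|\Delta_n-\sum_jc_j\zeta_j\Big\|_{L^2}\le\varrho.\tag{23}$$
From now on, $\Lambda_j$, $R_j$ and $\xi_j$, for $1\le j\le K$, are the quantities that define $\zeta_j$.

**Step 2: Tilted laws are Gaussian mixtures.** Put $\zeta_0=\frac12\sum_{j=1}^K(\log\det R_j-\mathbb E\log\det R_j)$. For fixed $s\in[0,\infty)^K$, define
$$\frac{d\mathbb P_s}{d\mathbb P}\propto\exp\Big(\zeta_0+\sum_{j=1}^Ks_j\zeta_j\Big).\tag{24}$$
Step 3 shows that the normalizing constant is finite. With $\sigma_j^2=2s_j/\sqrt N$,
$$\int_{\mathbb R^{2p}}\exp\Big(-\frac N2v^TR_j^{-1}v+N\sigma_jv^T\xi_j\Big)dv\ \propto\ (\det R_j)^{1/2}\exp\big(\sqrt N\,s_j\,\xi_j^TR_j\xi_j\big).$$
Thus $\mathbb P_s$ is the marginal law of $X$ under the joint law proportional to
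$$\mathbb P(dX)\prod_{j=1}^K\exp\Big(-\frac N2v_j^T(I_2\otimes T+\Lambda_j)v_j+N\sigma_jv_j^T\xi_j\Big)dv_j.\tag{25}$$

Both conditional laws in (25) are explicit. Given $X$, the $v_j$ are independent and
$$v_j\sim\mathcal N(\sigma_jR_j\xi_j,\ R_j/N).\tag{26}$$
For the other conditional law, let $W$ be the $p\times2K$ matrix whose columns are the halves of the $v_j$. The part of the exponent in (25) that depends on $X$ is
$$\sum_{l=1}^n\Big(-\tfrac12\|W^T(x_l-\mu_{i(l)})\|^2+(x_l-\mu_{i(l)})^TW\beta_{i(l)}\Big).$$
The vectors $\beta_i$ are deterministic. Their entries are fixed multiples of $N\sigma_j/n_i$, so $\beta_i=O(n^{-1/4})$. Given $W$, the data therefore follow the original Gaussian model exactly, with parameter $\vartheta'$ given by
$$\Sigma'=(\Sigma^{-1}+WW^T)^{-1},\qquad\mu_i'=\mu_i+\Sigma'W\beta_i.\tag{27}$$

**Step 3: The limit of the tilted laws.** Consider one score, and put
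$$\mathbf L=I_2\otimes L,\qquad\tilde Y=I_2\otimes LY_+,\qquad\tilde\xi=\mathbf L\xi,\qquad\tilde R=(\tilde Y\tilde Y^T+\mathbf L\Lambda\mathbf L)^{-1}.$$
We have $\mathbf L\Lambda\mathbf L\succeq\eta I$. Also $\tilde\xi=\xi_*+\tilde Yc_*$ for bounded deterministic vectors $\xi_*$ and $c_*$. Hence $\tilde R$, $\tilde R\tilde Y$, $\tilde R\tilde\xi$ and $\tilde Y^T\tilde R\tilde\xi$ are bounded deterministically. The differentials are
$$d(\xi^TR\xi)=2(\tilde R\tilde\xi)^Td\tilde Y\,(c_*-\tilde Y^T\tilde R\tilde\xi),\qquad d\log\det R=-2\operatorname{tr}[\tilde Y^T\tilde R\,d\tilde Y].$$
The matrix $\tilde Y$ has $2n$ columns, and $\|d\tilde Y\|_F\le Cn^{-1/2}\|dg\|$. So $\zeta_0,\dots,\zeta_K$ have Lipschitz constants bounded in $n$. By (F1), the exponential in (24) is uniformly integrable.

The Hessians of $\zeta_1,\dots,\zeta_K$ are $O(n^{-1/2})$ by regularity. The Hessian of $\zeta_0$ is $O(1/n)$, since each of its terms is a trace containing two factors $d\tilde Y$. Pass to a subsequence along which all covariances converge, and apply (F2) to linear combinations, using (20) for $\Delta_n$. Under $\mathbb P$ we obtain
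$$(\Delta_n,\zeta_0,\dots,\zeta_K)\Rightarrow(\Delta,Z_0,\dots,Z_K),$$
a centered Gaussian vector with $\operatorname{Var}\Delta=1$.

By uniform integrability, the normalizing constants in (24) converge, and $\mathbb P_s$ is contiguous to $\mathbb P$. Le Cam's third lemma [20, Chapter 6] shows that, under $\mathbb P_s$, the same vector has a Gaussian limit with unchanged covariance. Its mean is its covariance with $Z_0+\sum_js_jZ_j$. In particular,
$$\Delta_n\Rightarrow\mathcal N(\nu(s),1),\qquad\nu(s)=\operatorname{Cov}\Big(\Delta,\ Z_0+\sum_js_jZ_j\Big).\tag{28}$$

**Step 4: The mixing parameter is local and shifts the target by $\nu(s)$.** Put $\Gamma=W^T\Sigma W$ and $y=W^T\Sigma w$. First draw $X$ from $\mathbb P$, and draw $W$ from (26).

The conditional mean of $\Sigma^{1/2}W$ is $O(n^{-1/4})$. Its conditional covariance has norm $O(1/n)$ and trace $O(1)$. Hence $\Gamma$ differs by $O(n^{-1/2})$ from a block diagonal matrix. The $j$th block is the positive semidefinite $2\times2$ matrix with entries $\frac1N\operatorname{tr}[\Sigma(R_j)_{ll'}]$, where $(R_j)_{ll'}$ are the $p\times p$ blocks of $R_j$. These entries are regular. Since $R_j\preceq I/\lambda_*$, each block has trace at most $4\kappa/\lambda_*=\delta/2$.

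Similarly, the entries of $N^{1/4}y$ have regular conditional means and conditional variances $O(n^{-1/2})$. Along a subsequence, $\Gamma$, $N^{1/4}y$ and $N^{1/4}\beta_i$ therefore converge in probability to constants. The limit of $\Gamma$ has norm at most $\delta/2$. By contiguity, the same limits hold under (25).

By (27),
$$(1+\|\Gamma\|)^{-1}\Sigma\preceq\Sigma'\preceq\Sigma,\qquad\|\Sigma^{-1/2}(\mu_i'-\mu_i)\|\le\|\Gamma\|^{1/2}\|\beta_i\|.$$
Thus $\vartheta'\in\mathcal U_\delta(\vartheta_n)$ with probability tending to one. The Woodbury identity also gives
$$w^T\Sigma'w-D=-y^T(I+\Gamma)^{-1}y,\qquad w^T(\mu_i'-\mu_i)=y^T(I+\Gamma)^{-1}\beta_i .$$
After multiplication by $\sqrt N$, both quantities converge in probability to constants. We may also assume that $V_n$, $\tau$, $\pi_i$ and $\mathbb E\omega$ converge. Taylor's formula applied to (1) then shows that, under (25),
$$\sqrt{N/V_n}\,\big(\varepsilon(\vartheta')-\varepsilon(\vartheta_n)\big)\to\nu^*(s)\quad\text{in probability},\tag{29}$$
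for some constant $\nu^*(s)$.

To identify this constant, consider
$$\sqrt{N/V_n}\,\big(\hat\varepsilon-\varepsilon(\vartheta')\big)\,\mathbf 1\{\vartheta'\in\mathcal U_\delta(\vartheta_n)\}.$$
By (28) and (29), it converges in law to $\mathcal N(\nu(s)-\nu^*(s),1)$. Conditioning on $W$ and applying Theorem 1 shows that its mean tends to zero and its second moment is bounded. Therefore $\nu^*(s)=\nu(s)$.

**Step 5: Reduction to a Gaussian location problem.** Put $Z_*=\sum_jc_jZ_j$, $I_*=\operatorname{Var}Z_*$ and $b_*=\operatorname{Cov}(\Delta,Z_*)$. By (23), $I_*>0$ and
$$\sigma_*^2:=b_*^2/I_*\ge1-\varrho^2.$$

Take a prior with finitely many atoms $t$ and weights $p_t$, supported in an interval $[-t_*,t_*]$. Set $s_j(t)=t_*|c_j|+tc_j$, which is nonnegative. Then $\nu(s(t))=\nu(s(0))+tb_*$. Choose a subsequence on which Step 4 holds for all these $s(t)$, and define
$$G_n=\sqrt{N/V_n}\,\big(\tilde\varepsilon_n-\varepsilon(\vartheta_n)\big)-\nu(s(0)).$$
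This statistic does not involve $t$ or $W$.

Average the risk over the prior and over the mixing laws (25). The loss is bounded and Lipschitz, so Step 4 shows that the supremum in (7) is, up to $o(1)$, at least
$$\sum_tp_t\,\mathbb E_{s(t)}\ell(G_n-tb_*)\ \ge\ \mathbb E_{s(0)}\inf_{x\in\mathbb R}\sum_tp_t\frac{d\mathbb P_{s(t)}}{d\mathbb P_{s(0)}}\,\ell(x-tb_*).\tag{30}$$
By Step 3, under $\mathbb P_{s(0)}$ these likelihood ratios converge jointly in law to $\exp(tZ_*-t^2I_*/2)$. The infimum in (30) is a nonnegative Lipschitz function of them. By the portmanteau theorem, the lower limit of (30) is at least the Bayes risk for estimating $tb_*$ from one observation with law $\mathcal N(tb_*,\sigma_*^2)$.

The supremum of this Bayes risk over finitely supported priors is at least $\int\ell(\sigma_*x)\varphi(x)\,dx$. To see this, take a centered Gaussian prior. The posterior is Gaussian and its mean is a Bayes rule, so the Bayes risk tends to the stated integral as the prior variance grows. For bounded Lipschitz $\ell$, truncating the prior far out and rounding it to a fine grid changes the average risk by an arbitrarily small amount, uniformly over rules.

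The left side of (7) is therefore at least $\int\ell\big((1-\varrho^2)^{1/2}x\big)\varphi(x)\,dx$. Letting $\varrho\to0$ completes the proof. ∎
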